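# Transfer in Sequential Multi-armed Bandits with an Unknown Episode Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic $K$-armed bandit played for $T$ rounds in $J$ similar episodes of equal length. The agent is told neither this length nor when an episode starts. Guarantees for general non-stationary bandits are of order $\sqrt{KJT}$ here. We give an algorithm that attains the gap-dependent regret bound of UCB restarted at the true episode starts, plus one term $\tilde O(\sqrt{KT})$ that does not depend on $J$. If each start may be displaced by $\sigma$ rounds, the further cost is $\tilde O(J\sqrt{K\sigma})$. Sample transfer replaces $K$ in both terms by the number of nearly optimal arms. A lower bound shows that all three terms are necessary, up to logarithmic factors.

## I. INTRODUCTION

In the sequential Multi-armed Bandit (MAB) problem of Rahul and Katewa [1], an agent plays $J$ episodes of $n$ rounds each. The mean reward of an arm is fixed within an episode and varies by at most $\epsilon$ across episodes. Their AST-UCB algorithm, like the no-transfer baseline, takes $n$ as an input and resets an estimate every $n$ rounds. However, a recommender system is rarely notified when preferences change.

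We ask how much it is worth to know $n$. Without it, the agent appears to face an ordinary piecewise stationary bandit. Even with constant gaps, that problem can cost order $\sqrt n$ per episode, against order $\log n$ when the starts are known. Estimating $n$ first is not an option in general. A change may affect only an arm that is not being pulled, and any number of episodes may pass with no change at all. We show that the equal spacing can be exploited nevertheless.

**Related Work:** The transfer algorithms of [1]–[4] are told which task is being played. In [3], [4], an arm whose gap exceeds $5\epsilon$ is paid for once rather than once per task. We obtain the same saving without task labels.

For unknown change times, Garivier and Moulines [5] showed that regret of order $\sqrt T$ is unavoidable. The rate $\tilde O(\sqrt{KJT})$ is attained without knowledge of $J$ in [6], [7]. It has been refined to count only significant changes of the best arm [8], and extended to oblivious adversarial rewards [9]. None of these bounds improves when the changes are equally spaced. Logarithmic bounds are known if all arms change together and detectability conditions hold [10]. We make no such assumption.

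Closest to our question is Periodic EXP4 of Oh, Appavoo and Gilbert [11]. For a family $\mathcal F$ of partitions of time into at most $J$ parts, it has regret $O(\sqrt{JKT\log K+KT\log|\mathcal F|})$, even for adversarial rewards. For stochastic rewards, we replace the first term by a gap-dependent one. Chen, Wang and Wang [12] learn unknown periods of periodic *means*. In our problem the means need never repeat.

We borrow several tools. Random probes at many scales come from [6], and their nested schedule from [7]. We also use arm elimination [13] and weighted majority [14]. The lower bound adapts the hidden-change argument of [5]. The new step is to let candidate timetables vote on when to restart, and to charge them observable costs that control the regret.

Our contributions are as follows.

(i) We give an algorithm that competes with any finite family of candidate timetables, at a cost logarithmic in its size (Theorem 1).

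(ii) We deduce a gap-dependent bound for episodes of unknown length and unknown displacement (Corollary 1).

(iii) We prove a lower bound that matches it up to logarithmic factors (Theorem 2).

**Notations:** We write $[m]=\{1,\dots,m\}$, use $\mathbb 1\{\cdot\}$ for indicators, and set $x/0=\infty$ for $x>0$. Intervals of rounds consist of integers. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(KT)$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

There are $K\ge2$ arms and $T\ge6$ rounds. The rounds are split into consecutive episodes $E_1,\dots,E_J$, where $E_j$ has first round $\tau_j$ and length $n_j\ge1$. Rewards are independent and lie in $[0,1]$. Arm $k$ has mean $\mu_k^j$ throughout $E_j$. The episodes and distributions are fixed in advance, and consecutive episodes may have the same means.

Fix an optimal arm $k_*^j$ in each episode, with mean $\mu_*^j$. Let $\Delta_k^j=\mu_*^j-\mu_k^j$ and $\Delta_k^{\max}=\max_j\Delta_k^j$.

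**Assumption 1** ([1]). For a known $\epsilon\in(0,1]$, we have $|\mu_k^i-\mu_k^j|\le\epsilon$ for all $i,j,k$.

The choice $\epsilon=1$ imposes no restriction. The agent knows only $K$, $T$ and $\epsilon$. It pulls arm $I_t$ in round $t$, and we write $\Delta(t)=\Delta_{I_t}^j$ for $t\in E_j$. The pseudo-regret is
$$R=\mathbb E\sum_{t=1}^T\Delta(t).$$

For integers $n\in[T]$ and $\sigma\ge0$, the episodes are **$(n,\sigma)$-regular** if $J=\lceil T/n\rceil$ and
$$|\tau_{j+1}-(jn+1)|\le\sigma\qquad(1\le j<J).$$
The model of [1] is the case $\sigma=0$. We allow an incomplete last episode, so that $T$ does not restrict $n$ to its divisors.

Our bounds use the following quantities. Let
$$L=4\log(KT),\qquad \rho(r)=\sqrt{\frac{L}{2r}},\qquad w(r)=\sqrt{\frac Lr},$$
and note that $L>9$. Let $\mathcal K=\{k:\Delta_k^{\max}\le5\epsilon\}$ and $K_\epsilon=|\mathcal K|$. Define
$$G_0=\min\Big\{\sum_{k:\Delta_k^{\max}>0}\frac L{\Delta_k^{\max}},\ \sqrt{KLT}\Big\},$$
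$$G_j=\min\Big\{\sum_{k\in\mathcal K\setminus\{k_*^j\}}\frac L{\Delta_k^j},\ \sqrt{(K_\epsilon-1)Ln_j}\Big\}\qquad(j\in[J]).$$
When the optimal arm is unique, $G_j$ is, up to a constant, the usual bound for UCB with confidence parameter $L$, run on $\mathcal K$ and restarted exactly at $\tau_j$. When it is not unique, $G_j$ equals its second entry.

## III. CALENDAR TRANSFER ELIMINATION (CTE)

The CTE algorithm first uses pooled samples to discard poor arms. It then plays in blocks, each of which starts from fresh estimates. A weighted vote fixes the length of each block and how often it checks for changes.

### A. Screening with Pooled Samples

A *run* of length $r$ is a sequence of $r$ pulls of one arm that are consecutive among the pulls of that arm. Let $\mathcal E$ be the event that, for every run, the average reward is within $\rho(r)$ of the average of the corresponding means.

**Lemma 1.** For any policy, $\Pr(\mathcal E^c)\le1/(4T^2)$. The same bound holds for the pulls after a stopping time, conditionally on the history up to that time.

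*Proof.* List the centered rewards of an arm in order of pulling, and pad the list with zeros. They are martingale differences with conditional range of length at most one. By the Azuma–Hoeffding inequality, a given run fails with probability at most $2e^{-2r\rho(r)^2}=2(KT)^{-4}$. There are at most $KT^2$ runs. ∎

Screening consists of $r_0=\lceil8L/\epsilon^2\rceil$ sweeps, or as many as the horizon allows. A sweep pulls each remaining arm once. After sweep $r$, an arm is discarded if its average reward is more than $2\epsilon+2\rho(r)$ below the largest remaining average. This is the $\epsilon$-widened pooled estimate of [1], [3], and it needs no episode labels. Let $S$ be the set of survivors.

**Lemma 2.** On $\mathcal E$, screening has regret at most $256G_0$. If it is completed, then $\{k_*^1,\dots,k_*^J\}\subseteq S\subseteq\mathcal K$.

*Proof.* After sweep $r$, the average of a remaining arm $k$ is within $\epsilon+\rho(r)$ of $\mu_k^j$ for every $j$. Hence no $k_*^j$ is discarded, and each survivor has $\Delta_k^{\max}\le4\epsilon+4\rho(r)$. Since $4\rho(r_0)\le\epsilon$, we get $S\subseteq\mathcal K$.

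For $r\le r_0$ we have $\epsilon\le3w(r)$, and for $r\ge2$ we have $\rho(r-1)\le w(r)$. An arm pulled $r\ge1$ times therefore has $\Delta_k^{\max}\le16w(r)$. It costs at most $\min\{16\sqrt{Lr},\,256L/\Delta_k^{\max}\}$. Sum over the arms with $\Delta_k^{\max}>0$, using Cauchy–Schwarz for the first entry. ∎

If $|S|=1$, the surviving arm is played to the end. From now on, let $q=|S|\ge2$ and $\Lambda=qL^3$.

### B. Playing One Block

Consider all runs of arm $k$ within the rounds $[u,t)$. Let $\overline\mu_k(u,t)$ be the minimum of $1$ and the values "average reward $+\,\rho(r)$" over these runs. Let $\underline\mu_k(u,t)$ be the maximum of $0$ and the values "average reward $-\,\rho(r)$". Enlarging $[u,t)$ can only decrease $\overline\mu_k$ and increase $\underline\mu_k$.

**Lemma 3.** Suppose $[u,t)$ contains at least $a-1$ pulls of $k$, where $a\ge1$. Then $\overline\mu_k(u,t)-\underline\mu_k(u,t)\le2w(a)$. If also $[u,t)\subseteq E_j$, then on $\mathcal E$,
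$$\underline\mu_k(u,t)\le\mu_k^j\le\overline\mu_k(u,t)\le\mu_k^j+2w(a).$$

*Proof.* For $a=1$, use $2w(1)>1$. Otherwise use a run of length $a-1$ and $\rho(a-1)\le w(a)$. On $\mathcal E$, the confidence interval of each run inside $E_j$ contains $\mu_k^j$, which gives the second claim. ∎

The subroutine $\mathrm{Block}(s,e,B)$ is scheduled for the rounds $[s,e]$. Its *patience* is an integer $B\ge e-s+1$.

The *scales* of the block are the numbers $m\in\{1,4,16,\dots\}$ with $m\le B/(16q)$; there may be none. The *slots* of scale $m$ are the intervals $[s+im,s+(i+1)m)$ contained in $[s,e]$. Independently, each slot is *marked* with probability $p_m=\sqrt{qm/B}\le1/4$ and is assigned a uniformly random arm of $S$.

In round $t$, let
$$M_t=\max_{i\in S}\overline\mu_i(s,t),\qquad A_t=\Big\{k\in S:\overline\mu_k(s,t)\ge\max_{i\in S}\underline\mu_i(s,t)\Big\}.$$
The round proceeds as follows.

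1. **Probe.** If $t$ lies in a marked slot, take the shortest one, with first round $u$ and arm $k$. If $\overline\mu_k(u,t)\ge M_t$, pull $k$.
2. **Routine pull.** If no probe was made, pull the arm of $A_t$ with the fewest routine pulls in this block. Break ties by smallest index.
3. **Alarm.** If now $\underline\mu_k(s,t+1)>\overline\mu_k(s,t+1)$ for some $k$, raise an alarm and end the block.

The sets $A_t$ decrease. Until an alarm, they contain every arm attaining $M_t$.

In a routine round, let $a_t$ count the routine pulls of $I_t$ in the block, including the current one. The block returns its actual length $h$, its alarm indicator $\chi$, and its *exploration cost*
$$g=\sum_{t\text{ routine},\ |A_t|\ge2}w(a_t)\ \le\ 2\sqrt{qLB}\ \le\ \sqrt{\Lambda B}.\tag{1}$$
The first inequality uses $\sum_{a\le r}w(a)\le2\sqrt{Lr}$ and Cauchy–Schwarz.

### C. CTE Algorithm

A **calendar** is a partition of $[T]$ into intervals $W$, called *cells*, with integer *budgets* $0\le\beta_W\le|W|$. It is **valid** if each cell $W$ meets at most $\beta_W+1$ episodes. For instance, the true episodes with zero budgets form a valid calendar. So does the single cell $[T]$ with budget $J-1$.

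The algorithm takes a finite family $\mathcal F$ of calendars with $\ell:=1+\log|\mathcal F|\le T$. Set
$$B_W=\Big\lceil\min\Big\{\frac{|W|}{\beta_W},\frac T\ell\Big\}\Big\rceil,\qquad \eta=\frac1{10}\sqrt{\frac{\ell}{\Lambda T}}.$$

---

**Algorithm 1: CTE**

**Require:** $K$, $T$, $\epsilon$, $\mathcal F$.

Screen the arms, and give each calendar weight $1/|\mathcal F|$. While rounds remain, let $s$ be the next round and do the following.

1. Let $\pi$ be the normalized weights. For each $f\in\mathcal F$, let $W$ be its cell containing $s$, and set $e_f=\max W$ and $B_f=B_W$.
2. Let $B$ be a $\pi$-median among the values $B_f$, so that $\pi(B_f\le B)\ge\frac12$ and $\pi(B_f\ge B)\ge\frac12$.
3. Let $e^\circ$ be the least $u$ with $\pi(e_f\le u)\ge\frac14$. Set $e=\min\{e^\circ,s+B-1\}$.
4. Run $\mathrm{Block}(s,e,B)$ and receive $(h,\chi,g)$.
5. Multiply the weight of each $f$ by $1-\eta\lambda_f$, where
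$$\begin{aligned}\lambda_f={}&h\sqrt{\Lambda/B}\;\mathbb 1\{e_f\ge e,\,B_f\le B\}+\chi\sqrt{\Lambda B}\;\mathbb 1\{e_f\ge e,\,B_f\ge B\}\\&+\frac g{16}\,\mathbb 1\{e_f<s+h\}.\end{aligned}\tag{2}$$

---

Each term of (2) charges a cost to the calendars responsible for it. Probing is charged to those that asked for at least as much of it. An alarm is charged to those that asked for no more. Exploration is charged to those that asked for a restart.

Index the blocks by $b$, and write $\lambda_{f,b}$ for the loss (2) in block $b$. Define
$$V_b=h_b\sqrt{\Lambda/B_b}+\chi_b\sqrt{\Lambda B_b},\qquad V=\sum_bV_b,\qquad\Gamma=\sum_bg_b.$$

**Lemma 4.** On every sample path, each $f\in\mathcal F$ satisfies $\lambda_{f,b}\le5\sqrt{\Lambda T/\ell}$ and
$$V+\frac\Gamma{16}\le10\sum_b\lambda_{f,b}+50\sqrt{\Lambda T\ell}.$$

*Proof.* The first claim follows from (1) and $h\le B\le2T/\ell$. It gives $\eta\lambda_{f,b}\le1/2$.

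In each block, $\pi(e_f\ge e)>3/4$. The first two events in (2) therefore have weight at least $1/4$ each. If $\chi=0$ and $h<B$, the block ends at $e^\circ$, so the third event also has weight at least $1/4$. Otherwise $V_b\ge\sqrt{\Lambda B}\ge g_b$. In both cases, the $\pi$-average of the losses is at least $(V_b+g_b/16)/5$.

The final total weight is thus at most $\exp(-\eta(V+\Gamma/16)/5)$. The final weight of $f$ is at least $|\mathcal F|^{-1}\exp(-2\eta\sum_b\lambda_{f,b})$. Comparing logarithms completes the proof. ∎

## IV. REGRET ANALYSIS

We first bound the regret for a general family, then specialize to regular episodes, and finally give the lower bound.

**Theorem 1.** Let $f\in\mathcal F$ be valid, and let $c_j$ be the number of its cells that meet $E_j$. Then CTE satisfies
$$R\le C\Big[1+G_0+\sum_{j=1}^Jc_jG_j+\sqrt{(K_\epsilon-1)L^3}\Big(\sqrt{T\ell}+\sum_{W\in f}\sqrt{\beta_W|W|}\Big)\Big].$$

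*Proof.* See Appendix A. ∎

For $n\in[T]$ and an integer $0\le\sigma\le n/2$, define a calendar $f_{n,\sigma}$ as follows. For each $1\le j<\lceil T/n\rceil$, cut $[T]$ just before the rounds $jn+1-\sigma$ and $jn+1+\sigma$. If $\sigma\ge1$, give budget one to the cells $W_j=[jn+1-\sigma,jn+\sigma]\cap[T]$. All other cells have budget zero.

Let $\mathcal F_0$ consist of these calendars and the single-cell calendars with budgets $0,\dots,T-1$.

**Corollary 1.** For all $n$ and $\sigma$, on every $(n,\sigma)$-regular instance, CTE with the family $\mathcal F_0$ satisfies
$$R\le C\Big[1+\sum_{j=0}^JG_j+L^2\sqrt{(K_\epsilon-1)T}+L^{3/2}J\sqrt{(K_\epsilon-1)\min\{\sigma,n\}}\Big].\tag{3}$$
For arbitrary episode starts, the same algorithm satisfies (3) with the last term replaced by $L^{3/2}\sqrt{(K_\epsilon-1)JT}$.

*Proof.* Since $|\mathcal F_0|\le2T^2$, we have $\ell\le\min\{L,T\}$.

Suppose $\sigma\le n/2$. Each $\tau_{j+1}$ either begins a cell of $f_{n,\sigma}$ or lies in $W_j$, so this calendar is valid. It has $c_j\le3$ and $\sum_W\sqrt{\beta_W|W|}\le J\sqrt{2\sigma}$. Theorem 1 gives (3).

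For arbitrary starts, use the single cell with budget $J-1$. This also covers $\sigma>n/2$, because then $\sqrt{JT}\le J\sqrt{2\min\{\sigma,n\}}$. ∎

**Theorem 2.** Let $0<\Delta\le\min\{\epsilon/2,1/4\}$. Let $N,\sigma$ be integers with $(K-1)/\Delta^2\le N\le T/2$ and $0\le\sigma\le N$. Consider any policy, which may know $\Delta$, $N$ and $\sigma$. There are $n\in[N,2N)$ and an $(n,\sigma)$-regular Bernoulli instance satisfying Assumption 1 on which
$$R\ge c\Big[\frac{J(K-1)}\Delta+\sqrt{(K-1)T}+J\sqrt{(K-1)\sigma}\Big].\tag{4}$$
Each episode of this instance has a unique optimal arm, and all other gaps lie in $[\Delta,2\Delta]$.

*Proof.* See Appendix B. ∎

We draw four conclusions.

First, on instances with these gaps, $K_\epsilon=K$ and $G_j\le2(K-1)L/\Delta$ for all $j\ge0$. Hence (3) and (4) agree within a factor $O(L^2)$.

Second, let $\sigma=0$. An agent that knows $n$ has regret $O(J(K-1)L/\Delta)$ on these instances. The price of not knowing $n$ is therefore an additive $\sqrt{(K-1)T}$, up to logarithms. Knowing $n$ within a factor of two does not reduce it.

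Third, displacements up to $\sigma=(K-1)/\Delta^2$ cost only logarithmic factors. The last term of (3) grows as $\sqrt\sigma$ and reaches the general non-stationary rate $\sqrt{KJT}$ at $\sigma=n$.

Fourth, arms outside $\mathcal K$ contribute only through $G_0$ and the logarithm $L$. The threshold $5\epsilon$ is that of [3], and we have not optimized it. The bound of [1], which assumes known $n$ and all positive gaps above $2\epsilon$, can be smaller for gaps in $(2\epsilon,5\epsilon]$.

## V. EXAMPLES

The constants of CTE were chosen for the proofs. We illustrate the bounds analytically and report no simulations.

**Alternating best arm.** Let $K=2$ and $J=n=\sqrt T$, and let the best arm alternate with a fixed gap. For large $T$ every change is significant, so the guarantees of [6]–[9] and [11] are $\tilde O(T^{3/4})$. Corollary 1 gives $O(\sqrt T\log^2T)$. The bound for UCB with known episode starts is $O(\sqrt T\log T)$.

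**Case I of [1].** In each episode, four means are drawn independently and uniformly from intervals of length $\epsilon$ centered at $0.4$, $0.6$, $0.6$ and $0.4$. For $\epsilon<1/30$, the set $\mathcal K$ consists of the two middle arms. Their gap has density at most $2/\epsilon$, so
$$\mathbb EG_j\le\frac2\epsilon\int_0^\epsilon\min\{L/x,\sqrt{Ln}\}\,dx=O(L^2/\epsilon).$$
Thus CTE has expected regret $O(L^2(J/\epsilon+\sqrt T))$ without knowing $n$.

**Repeating timetables.** Suppose the episode lengths cycle through $r$ unknown values, where $r$ is known and $1+r\log T\le T$. At most $T^r$ zero-budget calendars cover all possibilities. Theorem 1 bounds the additional cost by $\tilde O(\sqrt{K_\epsilon rT})$, whatever the number of episodes.

## VI. CONCLUSION

We determined, up to logarithmic factors, the cost of hiding the episode length in sequential bandits and the cost of displacing the episode starts. More generally, the cost of hidden changes is controlled by the logarithm of the number of possible timetables, even when the changes are many. The exact logarithmic factors remain open. So does the case in which timing errors accumulate from one episode to the next.

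## APPENDIX A: Proof of Theorem 1

By Lemmas 1 and 2, screening and its failure event contribute at most $256G_0+1$. Condition on a completed screening with $\{k_*^1,\dots,k_*^J\}\subseteq S\subseteq\mathcal K$. If $|S|=1$, there is no further regret. Otherwise $\Lambda\le2(K_\epsilon-1)L^3$. Below, $\mathcal E$ refers to the remaining pulls.

A *piece* is a nonempty intersection of an episode with the rounds actually played by a block. A block is *pure* if it has one piece, and *mixed* otherwise. By Lemma 3, a pure block raises no alarm on $\mathcal E$. Each episode meets at most two mixed blocks.

For a round $t\in E_j$ played by $\mathrm{Block}(s,e,B)$, define the following.

- The *deficit* is $D_t=\mu_*^j-M_t\le1$. It is nondecreasing within a piece.
- The remaining time is $r_t=|[t,e]\cap E_j|$.
- The count $a'_t$ is the number of pulls of $I_t$ in the current piece, up to and including $t$, of the same kind (probe or routine) as the pull at $t$.
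- We set $v_t=w(i)$ if round $t$ is the $i$-th probe made by its slot, and $v_t=0$ in routine rounds.

**Step 1: Regret in one round.** Assume $\mathcal E$. Let $k=I_t$, and let $s'$ be the first round of the current piece.

Suppose the pull is routine, and let $i$ attain $M_t$. Both $i$ and $k$ lie in $A_t$, so $i$ has had at least $a_t-1$ routine pulls. Lemma 3 and $a'_t\le a_t$ give
$$M_t\le\underline\mu_i(s,t)+2w(a_t)\le\overline\mu_k(s,t)+2w(a_t)\le\overline\mu_k(s',t)+2w(a_t)\le\mu_k^j+4w(a'_t).$$

Suppose the pull is a probe by a slot starting at $u$. Then $M_t\le\overline\mu_k(u,t)$. If $u\ge s'$, this is at most $\mu_k^j+2v_t$. If $u<s'$, it is at most $\overline\mu_k(s',t)\le\mu_k^j+2w(a'_t)$. In all cases,
$$\Delta(t)\le D_t+4w(a'_t)+2v_t.\tag{5}$$

The next definitions apply on every sample path. When $D_t>0$, let $m(t)$ be the least $m\in\{1,4,16,\dots\}$ with $2w(m)<D_t$. Since $2w(1)>1$, minimality gives $D_t\le4w(m(t))$.

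Call $t$ *exposed* if $D_t>0$, $m(t)\le B/(16q)$ and $r_t\ge2m(t)$. If the second condition fails, then $D_t\le16\sqrt{qL/B}$. If the third fails, then $D_t\le6w(r_t)$. Put
$$y_t=D_t\,\mathbb 1\{t\text{ exposed}\}+16\sqrt{qL/B}+2v_t,\qquad x_t=\min\{a'_t,r_t\}.$$
On $\mathcal E$, inequality (5) yields
$$\Delta(t)\le y_t+10w(x_t).\tag{6}$$
Write $Y_P$, $Y_b$ and $Y$ for the sums of $y_t$ over a piece $P$, a block $b$, and all blocks.

**Step 2: Regret and exploration cost in one piece.** Assume $\mathcal E$ and fix a piece $P\subseteq E_j$. Call $t\in P$ *unresolved* if $I_t\ne k_*^j$ and $\Delta(t)<20w(x_t)$. Let $z_k$ be the number of unresolved pulls of arm $k$.

Among the pulls of $k$ in $P$, each value of $x_t$ occurs at most three times: as a routine count, as a probe count, and as a remaining time. Hence $z_k\le1200L/(\Delta_k^j)^2$. For the same reason, the sum of $w(x_t)$ over these $z_k$ pulls is at most
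$$\sum_{i\le z_k}\sqrt{3L/i}\le2\sqrt{3Lz_k}.$$
Sum over $k$, using either the bound on $z_k$ or Cauchy–Schwarz with $\sum_kz_k\le n_j$. This gives
$$\sum_{t\in P\text{ unresolved}}w(x_t)\le120G_j.\tag{7}$$

In every other round with $I_t\ne k_*^j$, inequality (6) gives $\Delta(t)\le2y_t$ and $w(x_t)\le y_t/10$. Consequently,
$$\sum_{t\in P}\Delta(t)\le2400G_j+2Y_P.\tag{8}$$

Next, let $g_P$ be the part of the sum (1) that comes from $P$. Since $a_t\ge x_t$, the sum of $w(a_t)$ over all routine pulls in $P$ of arms other than $k_*^j$ is at most $120G_j+Y_P/10$.

The first routine pull of $k_*^j$ in $P$ contributes at most $\sqrt L\le G_j$. Consider a later one, at a round $t$ where $A_t$ contains some $i\ne k_*^j$. Routine pulls occur in increasing lexicographic order of the pair $(a_t,I_t)$, and $i$ has belonged to every earlier active set of the block. So $i$ received a routine pull, with count at most $a_t$, after the preceding routine pull of $k_*^j$ and before $t$. Charge $w(a_t)$ to that pull. No pull is charged twice, and therefore
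$$g_P\le241G_j+Y_P/5.\tag{9}$$

Pure blocks satisfy another bound. There, Lemma 3 gives $D_t\le0$ and $k_*^j\in A_t$ throughout. By Step 1, a probe costs at most $2v_t$. A routine pull costs at most $4w(a_t)$, and costs nothing if $|A_t|=1$. So a pure block $b$ has regret at most $4g_b+Y_b$. Using (8) for the mixed blocks, we obtain on $\mathcal E$
$$\sum_{t\text{ after screening}}\Delta(t)\le4\Gamma+2Y+4800\sum_{j=1}^JG_j.\tag{10}$$

**Step 3: Alarms account for the exposed rounds.** We show that
$$\mathbb EY\le4\,\mathbb EV+\sqrt\Lambda.\tag{11}$$
Since $B\le T$, at most $\log_4T\le L/4$ scales occur in total.

Fix a block and a scale $m$. Call a slot $Q$ of this scale, with first round $u$, *ready* if:

- $Q$ lies in a single episode $E_j$;
- the block is still running at round $u$;
- $D_u>2w(m)$.

Call a ready slot *successful* if it is marked, its arm is $k_*^j$, and at most $m/2$ of its rounds lie in shorter marked slots. Let $N_m$ and $N_m^+$ count the ready and the successful slots.

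Readiness is determined by the play before $u$. That play does not depend on the marks and arms of $Q$ or of the slots inside $Q$. Every shorter slot meeting $Q$ lies inside $Q$. The expected fraction of $Q$ covered by shorter marked slots is at most $\sum_{m'<m}p_{m'}\le p_m\le1/4$. By Markov's inequality, a ready slot succeeds with conditional probability at least $p_m/(2q)$. Conditionally on the history before the block,
$$\mathbb EN_m\le\frac{2q}{p_m}\,\mathbb EN_m^+.\tag{12}$$

On $\mathcal E$, an alarm occurs in every successful slot. To see this, suppose none occurs in $Q$. For each $t\in Q$ we have
$$\overline\mu_{k_*^j}(u,t)\ge\mu_*^j>M_u\ge M_t.$$
So $k_*^j$ is pulled in every round of $Q$ not covered by a shorter marked slot, hence at least $m/2$ times. It follows that
$$\underline\mu_{k_*^j}(s,u+m)\ge\mu_*^j-2w(m)>M_u\ge\overline\mu_{k_*^j}(s,u+m).$$
This is the alarm condition, a contradiction. An alarm ends the block, so $N_m^+\le\chi$ on $\mathcal E$.

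Now let $t$ be exposed with $m(t)=m$. Since $r_t\ge2m$, round $t$ lies in a slot of scale $m$, and the next such slot lies in $[t,e]\cap E_j$. The deficit is nondecreasing, so that next slot is ready unless an alarm occurs in the slot containing $t$. Hence at most $m(N_m+\chi)$ exposed rounds have $m(t)=m$. Their deficits sum to at most $4\sqrt{Lm}\,(N_m+\chi)$.

We have $4\sqrt{Lm}\cdot2q/p_m=8\sqrt{qLB}$ and $4\sqrt{Lm}\le\sqrt{qLB}$. Applying (12) and summing over blocks gives
$$\begin{aligned}\mathbb E\sum_{t\text{ exposed}}D_t&\le\mathbb E\sum_b\sqrt{qLB_b}\sum_m(8N_{b,m}^++\chi_b)\\&\le\frac94\,\mathbb E\sum_b\chi_b\sqrt{\Lambda B_b}+\sqrt\Lambda.\end{aligned}\tag{13}$$
The last term covers $\mathcal E^c$. There, $\sum_bN_{b,m}^+\le T$ for each $m$, which contributes at most $2LT\sqrt{qLT}/(4T^2)\le\sqrt\Lambda$.

It remains to bound the terms $v_t$. A marked slot of scale $m$ contributes at most $2\sqrt{Lm}$ to $\sum_tv_t$. Whether the block reaches a slot is independent of that slot's mark. Each slot reached thus contributes at most $2m\sqrt{qL/B}$ in conditional expectation. The slots of scale $m$ that are reached have total length at most $h+m\chi$, and $m\le B/32$. Summing over scales and blocks,
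$$\mathbb E\sum_t2v_t\le\mathbb E\sum_b\Big(h_b\sqrt{\Lambda/B_b}+\tfrac1{32}\chi_b\sqrt{\Lambda B_b}\Big).\tag{14}$$
Finally, $16\sqrt{qL/B}\le2\sqrt{\Lambda/B}$ because $L>9$. Together with (13) and (14), this proves (11).

**Step 4: The loss of a valid calendar.** Assume $\mathcal E$. A block charged to $f$ by either of the first two terms of (2) lies inside one cell $W$ of $f$.

The first term is charged only when $B\ge B_W$. Its total over $W$ is at most
$$|W|\sqrt{\Lambda/B_W}\le\sqrt{\Lambda\beta_W|W|}+|W|\sqrt{\Lambda\ell/T}.$$

The second term is charged only when $B\le B_W$ and the block is mixed. By validity, $W$ contains at most $\beta_W$ mixed blocks. The total over $W$ is at most $\beta_W\sqrt{\Lambda B_W}\le\sqrt{2\Lambda\beta_W|W|}$.

The third term is charged only when the block contains the last round of a cell. Episode $E_j$ meets at most $c_j$ pure blocks of this kind, and at most two mixed blocks. By (9) and $c_j+2\le3c_j$, the total is at most $\frac1{16}(723\sum_jc_jG_j+Y/5)$.

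Let
$$\Psi=\sum_{j=1}^Jc_jG_j+\sum_{W\in f}\sqrt{\Lambda\beta_W|W|}+\sqrt{\Lambda T\ell}.$$
On $\mathcal E^c$, the total loss is at most $5T\sqrt{\Lambda T}$ by Lemma 4, which contributes at most $\sqrt\Lambda$ in expectation. Altogether,
$$\mathbb E\sum_b\lambda_{f,b}\le C\Psi+\frac{\mathbb EY}{80}.$$

**Step 5: Combining the bounds.** Lemma 4 and (11) now give
$$\mathbb EV+\frac{\mathbb E\Gamma}{16}\le C\Psi+\frac{\mathbb EY}8\le C\Psi+\frac{\mathbb EV}2+\frac{\sqrt\Lambda}8.$$
Since $V$ is bounded, we may subtract $\mathbb EV/2$ from both sides. Thus $\mathbb EV$ and $\mathbb E\Gamma$ are $O(\Psi)$, and so is $\mathbb EY$ by (11). Substitute these bounds into (10) and add $T\Pr(\mathcal E^c)\le1$. This proves the theorem. ∎

## APPENDIX B: Proof of Theorem 2

Write $K'=K-1$. Let $\nu^1=(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$. For $k\ge2$, obtain $\nu^k$ from $\nu^1$ by raising coordinate $k$ to $\frac12+\Delta$. Any sequence of these mean vectors satisfies Assumption 1 and has the stated gaps.

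**Lemma 5.** Fix the means before round $u$. Let $Q_1,\dots,Q_H\subseteq[u,T]$ be disjoint intervals of $d\ge1/\Delta^2$ rounds each. Consider the following continuations from round $u$:

- use $\nu^1$ throughout;
- for some $i$ and some $k\ge2$, use $\nu^1$ before $Q_i$ and $\nu^k$ from the first round of $Q_i$ onward.

Under one of them, the expected regret in $\bigcup_iQ_i$ is at least $\min\{HK'/(128\Delta),\,\Delta d/2\}$.

*Proof.* Suppose the first continuation has regret below $HK'/(128\Delta)$ in these rounds. Then under it, some arm $k\ge2$ has at most $1/(128\Delta^2)$ expected pulls in some $Q_i$. Compare it with the continuation $(i,k)$.

The divergence from $\mathrm{Ber}(\frac12-\Delta)$ to $\mathrm{Ber}(\frac12+\Delta)$ is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. By the chain rule, the laws of the two histories through the end of $Q_i$ have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

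Under $(i,k)$, arm $k$ therefore has at most $1/(128\Delta^2)+d/4\le d/2$ expected pulls in $Q_i$. Every other pull there costs at least $\Delta$. ∎

Every $n\ge N$ gives $J\le2T/N$. It suffices to obtain each term of (4) separately, with $T/N$ in place of $J$, since the largest term is at least a third of the sum.

**First term.** Take equal episodes of length $n=N$. Choose their means one after another, applying Lemma 5 with $H=1$ and $Q_1$ the whole episode. These choices depend on the policy but not on its realized actions, so the instance is fixed in advance. Each of the $\lfloor T/N\rfloor$ complete episodes costs at least $K'/(128\Delta)$.

**Second term.** Let $d=\lceil\sqrt{K'T}/\Delta\rceil$, so that $1/\Delta^2\le d\le2\sqrt{K'T}/\Delta$. If $d>T/4$, then $\sqrt{K'T}<8K'/\Delta$. If $d<T/N$, then $\sqrt{K'T}<T/N$. In both cases the first term already gives the claim.

Otherwise let $H=\lfloor T/(4d)\rfloor\ge T/(8d)$. For $i\in[H]$, set
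$$t_i=N+2d(i-1),\qquad j_i=\lfloor t_i/N\rfloor,\qquad n^{(i)}=\lfloor t_i/j_i\rfloor.$$
Then $n^{(i)}\in[N,2N)$ and $0\le t_i-j_in^{(i)}<j_i\le T/N\le d$. The intervals
$$Q_i=[\,j_in^{(i)}+1,\ j_in^{(i)}+d\,]$$
are therefore disjoint and lie in $[T]$. A single change at the start of $Q_i$ is an $(n^{(i)},0)$-regular instance. The instance with no change is $(N,0)$-regular. Lemma 5 with $u=1$ gives regret at least $\sqrt{K'T}/2048$.

**Third term.** If $\sigma\le K'/\Delta^2$, the first term again suffices. Otherwise let $d=\lceil\sqrt{K'\sigma}/\Delta\rceil$ and $H=\lfloor\sigma/d\rfloor$. Then $1/\Delta^2\le d\le\sigma$ and $H\ge\frac\Delta4\sqrt{\sigma/K'}$.

Take $n=N$, and treat the odd indices $j$ with $(j+1)N\le T$ in increasing order. Episode $j$ starts at $(j-1)N+1$ with means $\nu^1$. Apply Lemma 5 to $H$ disjoint intervals of length $d$ in $[jN+1,jN+\sigma]$. Start episode $j+1$ at the selected change, or at $jN+1$ if none is selected, and let it end at round $(j+1)N$. Any remaining episodes start at their undisplaced times and have means $\nu^1$.

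The resulting instance is $(N,\sigma)$-regular. Each of its $\lfloor T/(2N)\rfloor\ge T/(4N)$ pairs of episodes costs at least $\sqrt{K'\sigma}/512$. ∎
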